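# When Vehicle Counts Determine Lane Costs at Traffic Diverges with Bifurcating Lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic models of lane choice are calibrated from vehicle counts, but they are used to make statements about costs, which are not observed. We determine when counts suffice. Consider an acyclic lane network with one entry and no parallel links, in which each link has its own unknown cost function of its own flow. Suppose that the Wardrop flows on all links are observed over an open set of demands at which every link is used. Join the entry and the exits to one extra node. If the resulting graph is not 3-connected, the costs cannot be recovered. If it is 3-connected and the true costs have the Bureau of Public Roads (BPR) form with exponents above one, then for almost all parameters and operating points the counts determine every cost function locally, among all continuous functions, up to one common factor and additive constants. The recovery is Lipschitz stable and can be carried out by a linear program. Affine costs are harder to identify. With two exits and generic slopes, they are identifiable exactly when the network is rigid in the plane and becomes globally rigid once its three terminals are joined. A third criterion, for generic smooth costs with nondegenerate flow sensitivities, covers several entries and, when two demands vary, bifurcating lanes whose costs depend on the destination mix.

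## 1 Introduction

Tolls and rerouting schemes for a congested junction are designed from a model of the costs that drivers experience. These costs combine delay, effort and discomfort, and detectors do not record them. Detectors record how many vehicles use each lane.

Li, Mehr and Horowitz [1] model lane choice at a diverge with a bifurcating lane as a Wardrop equilibrium [2]. They stress that flows are the only data needed for calibration. They postulate a cost formula, fit its coefficients, and test the fit by predicting flows. Related models treat bypassing [3] and weaving ramps [4]. However, a model can predict flows correctly with the wrong costs. We ask when the flows determine the costs themselves, with no formula imposed on the estimate. Two lines of work bear on this question.

The first is inverse traffic assignment. Bertsimas, Gupta and Paschalidis [5] estimate a congestion function shared by all links from equilibrium flows, and their guarantees concern prediction. Their method has been extended to several vehicle classes [6] and to unknown demands [7]. Guarda and Qian [8] discuss the identifiability of finitely many utility coefficients. Bhaskar et al. [9] work with unknown latencies, but they may experiment with tolls.

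The second concerns electrical networks. Johnson [10] recovers nonlinear conductors in circular planar networks from boundary currents and voltages. Knox and Moradifam [11] seek linear conductances that produce prescribed edge currents, given boundary data. To our knowledge, neither line of work characterizes the networks in which flows alone determine a separate unknown function on every link.

In this paper, we give such a characterization. All results are local to an operating point at which every link is used and counted. Recovery is always up to a common factor and additive constants.

* **Nonlinear costs (Theorem 1).** Consider a network with one entry and costs that depend only on each link's own flow. Close it by joining the entry and the exits to an outside node. Identification requires the closed network to be 3-connected. This condition is also sufficient for almost all parameters and operating points, for any analytic cost shapes whose inverses are not polynomials. In particular, one exit never suffices, while two exits can reveal arbitrarily many unknown functions.
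* **Affine costs (Theorem 2).** With two exits and generic slopes, the criterion is rigidity of the network together with global rigidity of the network plus a triangle on its terminals.
* **General networks (Theorem 3).** For generic smooth costs with nondegenerate flow sensitivities, three linear-algebraic conditions are necessary and sufficient. Several entries are allowed. When two demands vary, so are bifurcating lanes with arbitrary mixing costs.

The proofs use several known ideas. Our functional equations are abelian relations in the sense of web geometry [12], which Debreu [13] used to obtain cardinal utility from ordinal data. Smoothing such equations by integration is standard [14]. Extracting monomials by rescaling a non-polynomial function is the device of Leshno et al. [15]. The graph induction adapts that of Barnette and Grünbaum [16]. The affine case uses Tutte's harmonic embeddings [17] and parallel redrawings [18]. The main new step is to treat a small change in one link's cost function as a toll experiment on the rest of the network.

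Section 2 gives the model. Section 3 proves the three criteria. Section 4 treats calibration from finitely many noisy counts and returns to the diverge of [1]. Section 5 concludes.

## 2 The Model

A *diverge network* is an acyclic directed graph $G=(V,E)$ with at least three nodes and no parallel links. It has an entry $s_0$ and exits $s_1,\dots,s_d$, which together form the set $T$ of *terminals*. A *route* is a directed path from the entry to an exit, and every node and link lies on a route. Parallel lanes between two nodes are treated as one link. A bifurcating lane is a trunk link followed by two branch links.

Exit $i$ has demand $q_i>0$. Link $e$ has flow $x_e$ and cost $J_e(x_e)$, where $J_e$ is increasing, and is smooth with $J_e'>0$ at the flows considered. Route costs are sums of link costs.

**Definition 1.** A flow meeting the demand $q$ is an *equilibrium* if every route carrying flow is a cheapest route to its exit.

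Let $U\subset\mathbb R^E$ be the space of flows conserved at the nonterminal nodes. Let $Z\subset U$ be the cycle space. Its orthogonal complement consists of the potential differences $(\nabla\pi)_e=\pi(\text{head of }e)-\pi(\text{tail of }e)$.

A flow that uses every link is an equilibrium if and only if
$$J(x)\perp Z. \tag{1}$$
Indeed, at equilibrium every link lies on a cheapest route, so $J(x)$ is the gradient of the distance from $s_0$. Conversely, (1) makes all routes to an exit equally costly. The same argument shows that the differences of routes with a common exit span $Z$.

Fix an operating demand $\bar q$ whose equilibrium $\bar x$ uses every link. For $q$ near $\bar q$, write
$$t_e=J_e(x_e(q))-J_e(\bar x_e),\qquad t=\nabla\pi,\qquad \pi(s_0)=0.$$
The linearized equations are those of a resistor network with *conductances* $\sigma_e=1/J_e'(\bar x_e)$. By the implicit function theorem, $x(q)$ is smooth, and the exit potentials $u=(\pi(s_1),\dots,\pi(s_d))$ can replace $q$ as local coordinates.

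An observer knows $x(q)$ on a small neighborhood $Q$ of $\bar q$ and proposes continuous costs $\tilde J_e$. Let $\operatorname{gap}_Q(\tilde J)$ be the supremum over $q\in Q$ of the largest difference, at $x(q)$, between the $\tilde J$-costs of two routes to the same exit. The proposal reproduces the data exactly when its gap is zero.

**Definition 2.** The costs are *identifiable* at $\bar q$ if, for every such $Q$, there are neighborhoods $X_e$ of $\bar x_e$ on which every continuous proposal with zero gap has the form $\tilde J_e=\alpha J_e+k_e$. They are *stably identifiable* if, in addition, there is a constant $C$ such that every continuous proposal satisfies
$$\min_{\alpha,k}\ \max_e\ \sup_{X_e}|\tilde J_e-\alpha J_e-k_e|\le C\operatorname{gap}_Q(\tilde J). \tag{2}$$

No data can remove the factor $\alpha$ or constants $k\perp Z$. For $\alpha>0$, they affect neither the ranking of flows with a given demand by total cost nor, apart from the unit, the marginal-cost tolls $x_eJ_e'(x_e)$.

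Finally, the *closure* $G^+$ is the undirected graph obtained by joining a new node $o$ to every terminal. We call the added edges *outer edges* and keep the word *link* for edges of $G$. The elements of $U$ correspond to the circulations of $G^+$.

## 3 Equilibrium Properties

We first reduce stable identifiability to the rank of a finite matrix. We then compute that rank by induction on the network, and finally treat affine and general costs.

### 3.1 From Taylor Coefficients to Stability

Write a proposal as $\tilde J_e(x_e)=\phi_e(t_e)$. It has zero gap when $z\cdot\phi(t(u))=0$ for all $z\in Z$ and all $u$ near $0$.

Let $K_N$ be the space of families $\phi=(\phi_e)$ of polynomials of degree at most $N$, without constant terms, such that
$$z\cdot\phi(t(u))\equiv0\qquad\text{for all }z\in Z. \tag{3}$$
Here $\equiv$ denotes equality up to $O(|u|^{N+1})$. The space $K_N$ contains the family $\mathrm{id}$ given by $\phi_e(t)=t$. It is the kernel of a matrix $M_N$ whose entries are polynomials in the Taylor coefficients of $t(u)$ up to order $N$. The same construction centered at a nearby point $u$ gives a matrix $M_N(u)$.

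Let $\ell_e$ be the differential of $t_e$ at $0$. We repeatedly use the following fact.

**(P)** If $n$ linear forms are pairwise independent, their $N$th powers are linearly independent for every $N\ge n-1$.

To see this, restrict to a generic plane and use a Vandermonde determinant.

**Lemma 1.** *Suppose that the $\ell_e$ are pairwise independent and that every link lies in the support of some $z\in Z$. Suppose that, for some $N\ge1$ and all $u$ near $0$, the matrix $M_N(u)$ has constant rank and each element of its kernel has the same linear coefficient on all links. Then the costs are stably identifiable. In particular, pairwise independence and $\dim K_N=1$ suffice.*

*Proof.* By uniform approximation, we may assume that $\phi$ is smooth. Put $R_z(u)=z\cdot\phi(t(u))$ for $z$ in a basis of $Z$, and let $\epsilon$ be the gap. Then $|R_z|\le C\epsilon$. Throughout, $C$ denotes constants independent of $\phi$.

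The Taylor coefficients of $R$ at $u$, of orders $1$ to $N$, are obtained by applying $M_N(u)$ to those of $\phi$. The functional $\phi_e'-\phi_f'$ vanishes on the kernel of $M_N(u)$, and constant rank makes the pseudoinverse smooth in $u$. Hence
$$\phi_e'(t_e(u))-\phi_f'(t_f(u))=(P_{ef}R)(u), \tag{4}$$
where $P_{ef}$ is a linear differential operator of order at most $N$ with smooth coefficients.

For each $e\neq f$, complete $(t_e,t_f)$ to local coordinates. Choose a small interval $I\ni0$ such that the closure of $I^d$ lies in all these charts. Fix $\zeta\in C_c^\infty(I)$ with integral one, and put $\alpha_f=\int\phi_f'\zeta$.

Multiply (4) by $\chi(t_e)$, where $\chi\in C_c^\infty(I)$, and by $\zeta$ in each other coordinate. Integration by parts gives
$$\Big|\int\phi_e'\chi-\alpha_f\int\chi\Big|\le C\epsilon\|\chi\|_{C^N}.$$
Taking $\chi=\zeta$ shows that the $\alpha_f$ are within $C\epsilon$ of one another. Let $\alpha$ be one of them. Choose $k_e$ so that $\psi_e(t)=\phi_e(t)-\alpha t-k_e$ satisfies $\int\psi_e\zeta=0$. Every $\chi$ is a multiple of $\zeta$ plus the derivative of a function in $C_c^\infty(I)$, so
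$$\Big|\int\psi_e\chi\Big|\le C\epsilon\|\chi\|_{C^N}. \tag{5}$$

Since $t(u)\perp Z$, we have
$$\sum_f z_f\psi_f(t_f(u))=R_z(u)-z\cdot k. \tag{6}$$
Average (6) against a fixed bump function supported near $u=0$. Each $t_f$ is a submersion, so (5) bounds every term on the left. Thus $|z\cdot k|\le C\epsilon$.

Now fix $e$ and a basis vector $z$ with $z_e\ne0$. Choose a direction in $\ker\ell_e$ on which no other $\ell_f$ vanishes. It yields a smooth family of short curves $y\mapsto u(r,y)$, for $r$ near $0$, on which $t_e=r$, while $t_f\in I$ and $\partial_yt_f\neq0$ for $f\ne e$.

Average (6) along such a curve against a fixed bump function of $y$. The term for $e$ is $z_e\psi_e(r)$. After the substitution $y\mapsto t_f$, every other term has the form (5), with test functions bounded in $C^N$ uniformly in $r$. Hence $|\psi_e(r)|\le C\epsilon$ near $0$, which is (2).

If $\dim K_N=1$, semicontinuity shows that the kernel is spanned by $\mathrm{id}$ at all nearby points. Also, a link on no cycle would give a second element of $K_N$. This proves the last assertion. ∎

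**Lemma 2.**

*(a) If $N\ge2$ and $\dim K_N=1$, then $\dim K_{N+1}=1$.*

*(b) Let $\ell_e,\ell_f,\ell_g$ be pairwise independent. The solutions of $\phi_e(t_e)+\phi_f(t_f)+\phi_g(t_g)\equiv0$ form a space of dimension at most one, and a nonzero solution has all three linear coefficients nonzero. A relation with only two such terms has only the zero solution.*

*Proof.* (a) After subtracting a multiple of $\mathrm{id}$, an element of $K_{N+1}$ has the form $(c_et^{N+1})_e$. Then $\sum_ez_ec_e\ell_e^{N+1}=0$ for all $z\in Z$. Differentiating in a direction $v$ gives $(c_e\ell_e(v)t^N)_e\in K_N$, so $c_e\ell_e=0$. No $\ell_e$ is zero, since otherwise $t^N$ on that link alone would belong to $K_N$. Hence $c=0$.

(b) By (P), the lowest-order terms of a nonzero solution must be linear. Pairwise independent forms satisfy at most one linear relation up to scale, and it involves all three. ∎

### 3.2 Two Properties of 3-Connected Closures

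In this subsection and in Lemma 5, links may be oriented arbitrarily and conductances may have any sign. Call $\sigma\in\mathbb R^E$ *regular* if the $\sigma$-weighted Laplacian, restricted to the nonterminal nodes, is invertible. The forms $\ell_e$ are then defined and depend rationally on $\sigma$. An independence property that holds for one regular $\sigma$ therefore holds generically.

**Lemma 3.** *Let $G^+$ be 3-connected.*

*(a) For distinct links $g,h$, there is a regular $\sigma$ with $\sigma_g=0$ for which $\ell_g$ and $\ell_h$ are independent.*

*(b) For a link $h$ and a terminal $s$, there is a positive $\sigma$ for which $\ell_h$ and the linearized net flow at $s$ are independent.*

*Proof.* (a) Let $D$ be the set of outer edges, and let $\operatorname{rk}$ be the rank function of the cycle matroid of $G^+$, whose total rank is $|V|$. The cycle matroid of a simple 3-connected graph is 3-connected [19]. This means that the ranks of two complementary sets, each of size at least two, sum to at least $|V|+2$. Thus every partition $E\setminus\{g,h\}=E'\sqcup E''$ satisfies
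$$\big[\operatorname{rk}(E'\cup D)-|T|\big]+\big[\operatorname{rk}(E''\cup\{g,h\})-2\big]\ge|V|-|T|.$$

The brackets are the ranks of $E'$ and $E''$ in the matroids obtained by contracting $D$ and $\{g,h\}$, respectively. Edmonds' matroid intersection theorem [19] states that the minimum of this sum is the largest size of a common independent set. So there is $F\subset E\setminus\{g,h\}$ such that $F\cup D$ is a spanning tree of $G^+$ and $F\cup\{g,h\}$ is a forest.

Take $\sigma=1$ on $F$ and $\sigma=0$ elsewhere. Each tree of $F$ contains exactly one terminal and takes its potential. The links $g$ and $h$ join two different pairs of trees, so their forms are independent.

(b) The graph $G^+$ minus the edge $os$ is 2-connected, so it has a cycle through $o$ and $h$. This gives a path in $G$ through $h$ whose ends are terminals other than $s$. Give this path large conductances and all other links conductance one. Send a unit current between its ends, with zero net flow elsewhere. The current on $h$ is close to one, while the net flow at $s$ is zero. Other states have nonzero net flow at $s$, so the two forms are independent. ∎

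The next lemma is a rooted version of the Barnette–Grünbaum reduction. We use the following standard fact [16], [20, §3.2]: in a simple 3-connected graph, joining two points that do not lie on a common edge gives a simple 3-connected graph. Here a point is a node or a new node subdividing an edge.

**Lemma 4.** *Let $G^+\ne K_4$ be 3-connected. It has an edge $g$ with these properties:*

1. *Deleting $g$ and suppressing nodes of degree two leaves a simple 3-connected graph $H^+$ that contains $o$.*
2. *The ends of $g$ are not both neighbors of $o$ of degree three.*

*Proof.* Call a triangle $ovw$ *special* if $v$ and $w$ have degree three.

Suppose first that there is a special triangle and that $\deg o\ge4$. Take $g=ov$. The third neighbors $v'$ and $w'$ of $v$ and $w$ are distinct, since otherwise $\{o,v'\}$ would separate $G^+$. So $H^+$ is the simple graph obtained by contracting $vw$.

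If $H^+$ were not 3-connected, some set $\{v,w,y\}$ would separate $G^+$, and each remaining component would be adjacent to both $v$ and $w$. There would then be two components, one containing $o$ and the other containing $v',w'$. But $o$ has a neighbor outside $\{v,w,y\}$, and $\{o,y\}$ would separate that neighbor from $v$. This is a contradiction.

In the remaining case there is at most one special triangle. Indeed, if $\deg o=3$ and both $ovw$ and $ovw'$ were special, then $\{w,w'\}$ would separate $G^+$. Let $\Delta$ be the special triangle, or the single node $o$ if there is none.

Consider proper subgraphs $S\supset\Delta$ of $G^+$ that subdivide a simple 3-connected graph $H^+$ and have the nodes of $\Delta$ as branch nodes. One exists with $H^+=K_4$: by Menger's theorem, take a 3-fan from another node to the special triangle, or from $o$ to a cycle of $G$. Choose $S$ so that $H^+$ has as many edges as possible.

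We seek a path $P$ that meets $S$ only in its ends, with those ends not on a common subdivided edge.

* If a subdivided edge has an inner node, its two ends do not separate $G^+$. So such a path starts in its interior.
* If $S$ has no subdividing nodes and spans $G^+$, take any missing edge.
* Otherwise, take a path through an outside node that meets $S$ only in its two distinct ends. If these ends are nonadjacent, we are done. If they are adjacent, they both have degree at least four in $G^+$, so their edge is not in $\Delta$. Replace that edge by the path and return to the first case.

Now $S\cup P$ subdivides a simple 3-connected graph with more edges than $H^+$. Maximality gives $S\cup P=G^+$. Since $G^+$ has minimum degree at least three, $P$ is a single edge $g$. It is not in $\Delta$, so both properties hold. ∎

### 3.3 Identifiability of Nonlinear Costs

For each link, fix an analytic germ $\Gamma_e$ that is not a polynomial and has $\Gamma_e(0)=\Gamma_e'(0)=1$. For $\theta=(\bar x,\beta)\in U\times\mathbb R^E$, consider the link laws
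$$x_e=\bar x_e\,\Gamma_e(\beta_et_e),\qquad t=\nabla\pi,\qquad x\in U. \tag{7}$$
The conductances are $\sigma_e=\bar x_e\beta_e$. Reversing a link changes the signs of $\bar x_e,\beta_e,t_e$ and leaves $\Gamma_e$ unchanged.

Call $\theta$ regular if $\sigma$ is. Then (7) determines the *states* $t(u)$ near $0$, and $M_N$ is a rational function of $\theta$ with no poles at regular points. Thus, if $\dim K_N=1$ at one regular $\theta$, the same holds outside a proper algebraic set.

**Lemma 5.** *If $G^+$ is 3-connected, then $\dim K_N=1$ for some $N\ge2$ and some regular $\theta$.*

*Proof.* We use induction on the number of edges. If $G^+=K_4$, then $G$ is a triangle of terminals and Lemma 2(b) applies.

Otherwise, take $g$ and $H^+$ from Lemma 4. Let $H=H^+-o$, with the neighbors of $o$ as terminals. Call an end of $g$ *new* if it was suppressed. When a new node subdivides an edge $f$ of $H^+$, let $f_1$ be a half that avoids $o$, directed toward the new node. Let $f_2$ be the other half, directed away from it.

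**Step 1: switching off $g$.** Let $\Theta$ be the set of parameters whose circulation $\bar x$ vanishes on $g$. These circulations are those of $H^+$. A generic one is nowhere zero on $H^+$, because $H^+$ has no bridge. The conductances of the links other than $g$ can then be chosen freely through $\beta$.

When $g$ carries no flow, the halves of a subdivided link $f$ act as one link with $t_f=t_{f_1}+t_{f_2}$. As $\beta_{f_2}\to\infty$, the Taylor coefficients of its law tend to those of $f_1$. If $f$ is an outer edge, then $f_1$ simply carries the net flow of a terminal of $H$. In every case, the states of $H$ extend analytically to states of $G$ with no flow on $g$.

Apply the induction hypothesis to $H$, giving each subdivided link $f$ the germ $\Gamma_{f_1}$. By semicontinuity, there are $N_0\ge2$ and a nonempty open subset of $\Theta$ on which $H$, with its induced laws, is regular and has $\dim K_{N_0}(H)=1$. By Lemma 2(a), the same holds there for all $N\ge N_0$.

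Choose $\theta$ in this open set. We also require that it be regular for $G$, that $\sigma_h\ne0$ for $h\ne g$, and that it satisfy the finitely many generic independence conditions used below.

An element of $K_N=K_N(G)$ restricts to an element of $K_N(H)$. After subtracting a multiple of $\mathrm{id}$, it is therefore *reduced*, in the following sense:

* it is zero on all links other than $g$ and the halves;
* for each subdivided link $f$, the sum $\phi_{f_1}(t_{f_1})+\phi_{f_2}(t_{f_2})$ vanishes through order $N$ as a function of $t_f$.

So $K_N$ is the direct sum of $\mathbb R\,\mathrm{id}$ and its subspace of reduced elements.

**Step 2: at most one new node.** Suppose that $g$ is an outer edge. With no new node, a reduced element is zero. With a new node on a link $f$, a cycle through $f$ gives $\phi_{f_1}(t_{f_1})+\phi_{f_2}(t_{f_2})\equiv0$ on all states of $G$. Lemmas 3(a) and 2(b) make both functions zero.

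Suppose that $g$ is a link. Since $\bar x_g=0$, it carries no flow in any state, and a reduced element contributes nothing along any path of $H$. With no new node, a cycle through $g$ gives $\phi_g(t_g)\equiv0$. With one new node on $f$, closing $g$ and $f_1$ by a path of $H$ gives $\phi_{f_1}(t_{f_1})\pm\phi_g(t_g)\equiv0$. Again Lemmas 3(a) and 2(b) make the reduced element zero.

In all these cases, $\dim K_N=1$.

**Step 3: two new nodes.** Now $g$ is a link from a new node $w$ on $f$ to a new node $v$ on $e\neq f$. By Lemma 4, the edges $e$ and $f$ are not both outer, so assume that $f$ is a link. Every reduced element satisfies
$$\phi_{e_1}(t_{e_1})\equiv\phi_{f_1}(t_{f_1})+\phi_g(t_g). \tag{8}$$

Let $\xi_e=\sigma_{e_1}\ell_{e_1}$ and $\xi_f=\sigma_{f_1}\ell_{f_1}$ be the linearized flows through $e$ and $f$. We require of $\theta$ that:

1. $\ell_g$ is independent of $\ell_h$ for each link $h\ne g$;
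2. $\xi_e$ and $\xi_f$ are independent;
3. $\ell_g$ is independent of $\xi_e+\xi_f$, and also of $\xi_e-\xi_f$.

Condition 1 is generic by Lemma 3(a) for $G$, and condition 2 by Lemma 3 for $H$. For condition 3, vary $1/\sigma_{f_1}$ while keeping $1/\sigma_{f_1}+1/\sigma_{f_2}$ fixed. This leaves $\xi_e$ and $\xi_f$ unchanged and adds a varying multiple of $\xi_f$ to $\ell_g$. So condition 3 is generic too.

Lemma 2(b), applied to (8), gives $\dim K_N\le2$ at $\theta$ for every $N\ge N_0$. A nonzero reduced element has nonzero linear coefficients on $e_1$, $f_1$ and $g$.

Choose $N>\max(N_0,|E|)$ such that the $N$th Taylor coefficient $\gamma$ of $\Gamma_g$ is nonzero. Suppose, for a contradiction, that $\dim K_N\ge2$ at every regular parameter. Let $\phi$ be a nonzero reduced element at $\theta$.

**Step 4: switching $g$ back on.** Take $z^*\in U$ with $z_g^*=1$, and replace $\bar x$ by $\bar x+\epsilon z^*$. At $\epsilon=0$, neither $t(u)$ nor $M_N$ depends on $\beta_g$.

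For each fixed $\beta_g$, the kernel has dimension exactly two for small $\epsilon$. Hence $\phi$ extends to a differentiable family of kernel elements. Differentiating (3) at $\epsilon=0$ gives a polynomial family $\psi$, without constant terms, such that
$$z\cdot\big[\psi(t(u))+\phi'(t(u))\circ\dot t(u)\big]\equiv0\qquad(z\in Z), \tag{9}$$
where $\circ$ is the coordinatewise product.

Differentiating (7), with the terminal potentials fixed, gives
$$\dot t(u)=t^*(u)+\Gamma_g(\beta_gt_g(u))\,\tau(u),$$
where $t^*$ and $\tau$ do not depend on $\beta_g$. The vector $\tau=\tau(0)$ is the linear response to a unit flow forced through $g$. That is, the flow equal to $1$ on $g$ and to $\sigma_h\tau_h$ on the other links belongs to $U$.

Equation (9) says that a vector depending polynomially on $\beta_g$ always lies in the range of the fixed matrix $M_N$. Each of its coefficients therefore lies in that range. The coefficient of $\beta_g^N$ comes from $\gamma\,\ell_g^N\,\phi'(0)\circ\tau$. Since $\gamma\ne0$, some family $\psi$ satisfies
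$$z\cdot\big[\psi(t(u))+\ell_g(u)^N\,\phi'(0)\circ\tau\big]\equiv0\qquad(z\in Z).$$

The truncation of $\psi$ to degree $N-1$ lies in $K_{N-1}$, which is spanned by $\mathrm{id}$ and the truncation of $\phi$. Subtracting the corresponding element of $K_N$, we may assume that $\psi_h=c_ht^N$. Then
$$\sum_hz_hc_h\ell_h^N+\ell_g^N\;z\cdot(\phi'(0)\circ\tau)=0.$$
By condition 1 and (P), $\ell_g^N$ is not in the span of the other powers. Consequently
$$z\cdot(\phi'(0)\circ\tau)=0\qquad\text{for all }z\in Z\text{ with }z_g=0. \tag{10}$$

Put $A=\phi_{e_1}'(0)/\sigma_{e_1}$ and $B=\phi_{f_1}'(0)/\sigma_{f_1}$. Both are nonzero. Since $\phi$ is reduced, $\phi_{f_2}'(0)/\sigma_{f_2}=-B$. Conservation at $w$ gives $\sigma_{f_1}\tau_{f_1}-\sigma_{f_2}\tau_{f_2}=1$. Thus traversing $f$ contributes $B$ to (10). If $e$ is a link, traversing it contributes $-A$ in the same way.

The graph $H$ is 2-connected, so it has a cycle $z$ with $z_f=1$. Here $z_e\in\{0,\pm1\}$, with $z_e=0$ if $e$ is outer. Equation (10) gives $B=z_eA$, and hence $B=\pm A$. But the linear part of (8) is
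$$A\xi_e-B\xi_f=\phi_g'(0)\ell_g,$$
which now contradicts condition 3. ∎

We can now state the main result. Fix real-analytic *shapes* $\kappa_e$ on open intervals, with $\kappa_e'>0$, such that no inverse $\kappa_e^{-1}$ is a polynomial. Consider the costs
$$J_e(x)=a_e+b_e\,\kappa_e(x/m_e),\qquad b_e,m_e>0. \tag{11}$$
Examples are the BPR shapes $\kappa(x)=x^p$ with $p>1$ and the queueing shape $\kappa(x)=x/(1-x)$. The observer need not know the shapes.

**Theorem 1.** *Let $G$ be a diverge network, and consider operating points at which every link is used.*

*(i) If $G^+$ is 3-connected, the costs (11) are stably identifiable at $\bar q$ for Lebesgue-almost every such $(a,b,m,\bar q)$.*

*(ii) If $G^+$ is not 3-connected, no smooth costs with positive derivatives are identifiable at any such operating point.*

*Proof.* (i) Put $\rho_e=\bar x_e/m_e$. Inverting (11) gives (7), with
$$\Gamma_e(y)=\frac{\kappa_e^{-1}\big(\kappa_e(\rho_e)+\rho_e\kappa_e'(\rho_e)y\big)}{\rho_e},\qquad \beta_e=\frac1{b_e\rho_e\kappa_e'(\rho_e)}.$$
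By analyticity, no $\Gamma_e$ is a polynomial.

Consider the open set of $(\bar x,\beta,\rho)$ at which the $\ell_e$ are pairwise independent and some $K_N$ has dimension one. By Lemmas 3(a) and 5, its complement meets each slice of fixed $\rho$ in a null set. By Fubini's theorem, the complement is null.

The map $(a,b,m,\bar q)\mapsto(\bar x,\beta,\rho)$ is a submersion. Indeed, any $x'\in U$ near $\bar x$ is the equilibrium for its own demand after $a$ is replaced by $a+J(\bar x)-J(x')$. Moreover, for fixed $\bar x$, the map $(b,m)\mapsto(\beta,\rho)$ is a diffeomorphism. The exceptional parameters therefore form a null set, and Lemma 1 applies to all others.

(ii) If $G$ has a cut node, every cycle lies on one side of it. Doubling the costs on one side preserves (1).

Otherwise, two nodes $y,y'$ of $G$ separate $G^+$. Some remaining component $W$ contains neither $o$ nor a terminal, and it is adjacent to both $y$ and $y'$. Conservation in $W$ makes each $\pi(v)-\pi(y)$, for $v\in W$, a smooth function of $r=\pi(y')-\pi(y)$. The derivatives $p_v$ of these functions at $r=0$ are harmonic, with boundary values $0$ and $1$. By the strong maximum principle, $0<p_v<1$.

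Let $S\subset W$ be a nonempty level set of $p$. On each link with exactly one end in $S$, we have $dt_e/dr\neq0$, so $r$ is a smooth function of $x_e$. Adding $r^2$ to the potentials in $S$ therefore amounts to adding a function of $x_e$ to the cost of each such link.

The new costs have zero gap. They have the same derivatives at $\bar x$ as the old costs, but they do not differ from them by constants on any neighborhood. So they are not of the form $\alpha J+k$. ∎

With one exit, $o$ has degree two, so part (ii) applies. With two exits, a single constant-dimensional family of demands suffices in part (i), however large the network is.

### 3.4 Affine Costs

Step 4 needed a nonzero Taylor coefficient of high order. For affine costs, the criterion changes.

We recall the required facts about a graph with $n$ nodes placed in the plane. A placement is *infinitesimally rigid* if the only node velocities preserving all edge lengths to first order come from rigid motions. An *equilibrium stress* is a choice of real edge weights whose weighted Laplacian annihilates both coordinate functions. A graph is *globally rigid* if the edge lengths of a generic placement determine it up to congruence.

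* A graph is *rigid* if some placement, and hence every generic placement, is infinitesimally rigid. Equivalently, it has a spanning subgraph with $2n-3$ edges in which any $n'\ge2$ nodes span at most $2n'-3$ edges [21].
* For $n\ge4$, a graph is globally rigid if and only if one, equivalently every, generic placement has an equilibrium stress whose Laplacian has rank $n-3$ [22, 23].
* For $n\ge4$, this holds if and only if the graph is 3-connected and stays rigid after the deletion of any one edge [24].

For a network with two exits, let $\hat G$ be the undirected graph $G$ with all missing edges between the three terminals added.

**Theorem 2.** *Let $d=2$ and $J_e(x)=a_e+b_ex$ with $b_e>0$. Consider operating points at which every link is used. If $G$ is rigid and $\hat G$ is globally rigid, the costs are stably identifiable for all $b$ outside a proper algebraic set. Otherwise they are not identifiable for any $b$, even among affine costs.*

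*Proof.* The case $n=|V|=3$ is immediate, so let $n\ge4$. For regular $\sigma$, place the terminals at $(0,0)$, $(1,0)$ and $(0,1)$, and extend harmonically to a placement $p:V\to\mathbb R^2$. Then $t_e(u)=\langle(\nabla p)_e,u\rangle$.

An element of $K_1$ is a family of factors $c_e$ for which $c_e(\nabla p)_e$ are the edge vectors of another placement. A quarter turn converts such a parallel redrawing into a velocity field preserving edge lengths to first order, and conversely. Hence $\dim K_1=1$ exactly when no edge has length zero and $(G,p)$ is infinitesimally rigid.

Since $t$ is linear in $u$, any element of $K_1$ outside $\mathbb R\,\mathrm{id}$ gives different affine costs with zero gap. Thus identifiability requires $\dim K_1=1$.

Suppose that $\dim K_1=1$ for a positive $\sigma$. Then $G$ is rigid. The weights $\sigma$ leave forces only at the terminals, and these forces have zero sum and zero total moment. They can therefore be balanced by weights on the terminal triangle. This gives an equilibrium stress of $(\hat G,p)$.

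The Laplacian of this stress has rank $n-3$, because its nonterminal block is positive definite. Since $(\hat G,p)$ is infinitesimally rigid, its space of stresses varies continuously with $p$. Nearby generic placements thus also have a stress of rank $n-3$, and $\hat G$ is globally rigid.

Conversely, suppose that both graph conditions hold. Take a generic placement $p$ and an equilibrium stress of $\hat G$ whose Laplacian $\Omega$ has rank $n-3$. The kernel of $\Omega$ consists of the affine functions of $p$.

The nonterminal block of $\Omega$ is invertible. Indeed, extend a null vector of that block by zero to a vector $y$. Then $\Omega y$ is supported on the three noncollinear terminals and is orthogonal to all affine functions, so $\Omega y=0$. Thus $y$ is affine and vanishes at the terminals, which gives $y=0$.

Restricting the stress to $E$ therefore gives a regular $\sigma$ whose harmonic placement is an affine image of $p$. Since $G$ is rigid, $\dim K_1=1$ at this $\sigma$, and hence generically.

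Finally, $G$ is 2-connected and $\hat G$ is 3-connected. After any two nodes of $G$ are removed, every remaining node is still joined in $G$ to a terminal. So $G^+$ is 3-connected, and Lemmas 3(a) and 1 finish the proof. ∎

### 3.5 Several Entries and Destination Mixing

Now take any network with finitely many origin–destination pairs. Retain a set of routes that all carry positive flow at the operating point, and assume that other routes are strictly more costly. Let $U$ be the span of the retained route vectors. Let $Z$ be the span of the differences of retained routes with the same origin and destination, and put $d=\dim U/Z$. Nearby equilibria are again described by $x\in U$ and (1). Gaps are taken over retained routes.

Divide the links into a set $E_0$ of at least two *ordinary* links and a possibly empty set $E_1$ of links grouped in pairs. A pair represents the two movements of a bifurcating lane. Each of its two costs is an arbitrary smooth function of both flows, which includes the costs of [1]. Proposals have the same pattern of dependence, and Definition 2 extends accordingly. **If $E_1\neq\emptyset$, we assume $d=2$.**

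Call the costs *admissible* if the following first-order conditions hold:

* $J_e'>0$ on $E_0$.
* The Jacobian $J'$ induces a nondegenerate bilinear form on $Z$. Nearby equilibria are then parametrized smoothly by $u=x-\bar x \bmod Z$.
* The differentials of the ordinary flows with respect to $u$ are pairwise independent, and so are those of the two flows in each pair.

Let $Z_0=\{z\in Z:z=0\text{ on }E_1\}$. Consider three conditions on the network.

* **(A)** $Z_0$ is not a direct sum of subspaces supported on the two parts of a nontrivial partition of $E_0$.
* **(B)** The products $z\circ x$, with $z\in Z_0$ and $x\in U$, span $\mathbb R^{E_0}$.
* **(C)** $Z$ projects onto $\mathbb R^{E_1}$.

**Theorem 3.** *If (A)–(C) hold, there are an integer $N$ and a nonzero polynomial in the Taylor coefficients of the costs at $\bar x$, of orders $1$ to $N$, with the following property: all admissible costs at which this polynomial is nonzero are stably identifiable. If one of (A)–(C) fails, no admissible costs are identifiable.*

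*Proof.* Every vector on $E_0$ orthogonal to $Z_0$ extends, by a fixed linear map, to a vector on $E$ orthogonal to $Z$. Also, any function of $u$ can be written as a function of the two flows in any pair. Hence every proposal on $E_0$ that satisfies the equations of $Z_0$ extends to a proposal with zero gap.

If (A) fails, double the costs on one part. If (A) holds and (B) fails, add $c_ex_e$ to the ordinary costs, where $c\neq0$ annihilates all the products. The vector $c$ is not a multiple of the positive vector $(J_e')_{e\in E_0}$, since it annihilates $z\circ z$ for some $z\ne0$. If (C) fails, add a nonconstant function of $u$ times a nonzero vector in $Z^\perp$ supported on $E_1$. Each construction disproves identifiability.

Assume now that (A)–(C) hold. Define $K_N$ using only $E_0$ and $Z_0$. Its matrix depends rationally on the Taylor coefficients of the costs up to order $N$. Let $r_N$ be the least value of $\dim K_N$ over admissible coefficients. It is attained wherever a suitable nonzero polynomial does not vanish.

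By (A), every ordinary link lies in the support of $Z_0$. By (P), truncation $K_{N+1}\to K_N$ is therefore injective for $N\ge|E_0|$. So $r_N$ is eventually nonincreasing, and we can choose $N\ge|E_0|$ with $r_{N+1}=r_N$.

Fix coefficients up to order $N$ with $\dim K_N=r_N$. Whatever the coefficients of order $N+1$ are, we have $\dim K_{N+1}\ge r_N$. Truncation is therefore always bijective.

Take $\phi\in K_N$, and define linear maps $S,\tilde S:U\to Z_0^*$ by
$$(S\xi)(z)=\sum_{e\in E_0}z_eJ_e'\xi_e,\qquad(\tilde S\xi)(z)=\sum_{e\in E_0}z_e\phi_e'(0)J_e'\xi_e.$$
Let $\lambda_e\in Z_0^*$ be the functional $z\mapsto z_e$, and let $\mathbf 1_e$ be the unit vector of link $e$.

Suppose that $\xi\in Z$ and $S\xi=-\lambda_e$. There is a vector $\eta$ supported on $E_1$ with $J'\xi+\mathbf 1_e+\eta\perp Z$. Add $(\mathbf 1_e+\eta)\ell_e^{N+1}$ to the costs. In each affected cost, $\ell_e$ is written as a linear function of the deviations of that cost's own arguments, which admissibility permits.

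Only coefficients of order $N+1$ change. The equilibrium changes by $\ell_e^{N+1}\xi+O(|u|^{N+2})$. The family $\phi$ extends to $K_{N+1}$ both before and after this change. Subtracting the two equations gives constants $c_h$ with
$$\sum_{h\in E_0}c_h\ell_h^{N+1}\lambda_h+\ell_e^{N+1}\big(\tilde S\xi+\phi_e'(0)\lambda_e\big)=0.$$
By (P), $\tilde S\xi$ is a multiple of $\lambda_e$.

Suppose instead that $\xi\in Z$ and $S\xi=0$. If $E_1$ is empty, positivity gives $\xi=0$. Otherwise, choose $\eta$ supported on $E_1$ with $J'\xi+\eta\perp Z$. Add $\eta\,\ell^{N+1}$ to the costs, where the linear form $\ell$ is independent of each $\ell_h$. The same subtraction gives $\tilde S\xi=0$.

Both maps vanish on the tangent space of the equilibria, which is a complement of $Z$ in $U$. Hence $\ker S\subset\ker\tilde S$. By positivity, $S$ maps $Z_0$ onto $Z_0^*$. It follows that $\tilde S=\Lambda S$ for an endomorphism $\Lambda$ of $Z_0^*$, and every $\lambda_e$ is an eigenvector of $\Lambda$.

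The $\lambda_e$ span $Z_0^*$. Two distinct eigenvalues would therefore split $Z_0$, contrary to (A). Thus $\Lambda$ is a scalar $\alpha$. The vector with entries $(\phi_e'(0)-\alpha)J_e'$ then annihilates all the products in (B). So $\phi_e'(0)=\alpha$ for every $e\in E_0$.

The conditions on the coefficients are open, so this conclusion also holds at nearby equilibria, with the same kernel dimension. The proof of Lemma 1 gives (2) on $E_0$.

For $h\in E_1$, condition (C) supplies $z\in Z$ whose restriction to $E_1$ is $\mathbf 1_h$. The corresponding equation expresses $\tilde J_h-\alpha J_h$ through ordinary links, up to a constant times the gap. This gives (2) on $E_1$. ∎

## 4 Calibration Studies

### 4.1 Model Calibration

Return to the setting of Section 2. Suppose that the costs are stably identifiable, and let $Q$ be a small ball around $\bar q$.

We observe finitely many count vectors $\hat x^j$, each within $\delta$ of an equilibrium $x(q^j)$ with $q^j\in Q$. Assume that every point of $Q$ is within $\delta$ of some $q^j$. Fix a link $e_0$ and points $y<y'$ in $X_{e_0}$, and choose the unit of cost so that $J_{e_0}(y')-J_{e_0}(y)=1$. Let $L$ bound the slopes of the true costs on the relevant range.

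Use piecewise linear proposals with breakpoints at the observed flows and at $y,y'$, extended as constants beyond the outermost breakpoints. As in [5], we minimize a violation of the equilibrium conditions:
$$\begin{aligned}\underset{\tilde J,\ \pi^j,\ \epsilon}{\text{minimize}}\quad&\epsilon\\ \text{subject to}\quad&|\tilde J_e(\hat x_e^j)-(\nabla\pi^j)_e|\le\epsilon\quad\text{for all }e,j,\\&0\le\tilde J_e'\le L,\qquad\tilde J_{e_0}(y')-\tilde J_{e_0}(y)=1.\end{aligned} \tag{12}$$
This is a finite linear program.

**Proposition 1.** *For small $\delta$, every optimal solution of (12) satisfies $\sup_{X_e}|\tilde J_e-J_e-k_e|\le C'\delta$ on every link, for some constants $k_e$. The constant $C'$ does not depend on the data or on $\delta$.*

*Proof.* The interpolant of the true costs is feasible with $\epsilon\le L\delta$. An optimal proposal therefore has route cost differences $O(\delta)$ at the observations. The proposal and the map $x(\cdot)$ are Lipschitz, so its gap on $Q$ is $O(\delta)$. By (2), it is within $O(\delta)$ of some $\alpha J+k$. The normalization then forces $|\alpha-1|=O(\delta)$. ∎

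The calibration in [1] fixes the total demand and varies only the split. On any stretch of such a sweep where all link flows have nonzero derivatives, the sweep parameter is a function of each link flow. Any function of that parameter can then be added to a node potential and absorbed into the link costs. Such data can fit a chosen formula, but nonparametric recovery needs the total demand to vary as well.

### 4.2 Examples

**The diverge of [1] without the mixing term.** Its costs are
$$J_i^f=C_i^fx_i^f,\qquad J_i^b=C^b(\lambda_ix_i^b+\mu_ix_j^b)+\nu x_i^bx_j^b.$$
Suppose that $\nu=0$ and $\mu_1=\mu_2=\mu<\lambda_i$. Then $J_i^b$ is a trunk cost $C^b\mu(x_1^b+x_2^b)$ plus a branch cost $C^b(\lambda_i-\mu)x_i^b$.

The resulting network is $K_4$ minus an edge. It is rigid, $\hat G=K_4$, and $G^+$ is a wheel. By Theorem 2, counts at generic slopes determine all five link costs locally, among all continuous link costs.

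**The same diverge with unrestricted mixing.** Here $Z_0=0$, so (A) fails. In fact, the product term can be removed altogether. For $\nu>0$,
$$\nu J_i^b+(C^b)^2\lambda_i\mu_i=(\nu x_i^b+C^b\mu_i)(\nu x_j^b+C^b\lambda_i).$$
Apply the increasing map $J\mapsto\log\big(\nu J+(C^b)^2\lambda_i\mu_i\big)$ to both costs of exit $i$. Every equilibrium is preserved, and the bifurcating cost becomes a function of $x_i^b$ plus a function of $x_j^b$. Counts at this diverge therefore cannot establish a nonadditive mixing effect unless the form of the costs is restricted.

Now add an ordinary link from one exit node to the other, and suppose that it is used. The ordinary links form a triangle, and (A)–(C) hold. By Theorem 3, generic admissible costs are identifiable, including their full local dependence on the mix.

**Two bifurcating lanes.** Let the entry feed two trunks, each branching to both exits. Then $G=K_{2,3}$ and $G^+=K_{3,3}$, which is 3-connected. Almost all BPR costs are stably identifiable when all links are used. Affine costs never are, because $G$ has six links and rigidity on five nodes requires seven.

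## 5 Conclusion and Future Work

We characterized when equilibrium counts locally determine lane costs. For diverge networks with standard nonlinear costs and almost all parameters, the criterion is 3-connectivity of the closure. For generic affine costs and two exits, it is a rigidity condition. For generic admissible smooth costs, conditions (A)–(C) cover several entries and, with two demands, destination mixing.

These results assume that all links are counted, and they give no explicit bound on the stability constant. We have not tested the estimator on field data. It remains to find a combinatorial criterion for affine costs with three or more exits, and to decide whether Theorem 3 holds for almost all costs within the BPR family.

## References

[1] R. Li, N. Mehr and R. Horowitz, "An extended game-theoretic model for aggregate lane choice behavior of vehicles at traffic diverges with a bifurcating lane," arXiv:1904.08358, 2019.

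[2] J. G. Wardrop, "Some theoretical aspects of road traffic research," *Proc. Inst. Civil Engineers*, 1952.

[3] N. Mehr, R. Li and R. Horowitz, "A game theoretic macroscopic model of bypassing at traffic diverges with applications to mixed autonomy networks," arXiv:1809.02762, 2018.

[4] K. Wang, H. He and R. Li, "When altruism meets autonomy: Managing bottleneck congestion with strategic autonomous vehicles," arXiv:2604.21941, 2026.

[5] D. Bertsimas, V. Gupta and I. Ch. Paschalidis, "Data-driven estimation in equilibrium using inverse optimization," *Math. Program.*, vol. 153, 2015.

[6] J. Zhang and I. Ch. Paschalidis, "Data-driven estimation of travel latency cost functions via inverse optimization in multi-class transportation networks," arXiv:1703.04010, 2017.

[7] S. Wollenstein-Betech, C. Sun, J. Zhang and I. Ch. Paschalidis, "Joint estimation of OD demands and cost functions in transportation networks from data," arXiv:1909.00941, 2019.

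[8] P. Guarda and S. Qian, "Statistical inference of travelers' route choice preferences with system-level data," arXiv:2204.10964, 2022.

[9] U. Bhaskar, K. Ligett, L. J. Schulman and C. Swamy, "Achieving target equilibria in network routing games without knowing the latency functions," *Proc. FOCS*, 2014.

[10] W. Johnson, "Circular planar resistor networks with nonlinear and signed conductors," arXiv:1203.4045, 2012.

[11] C. Knox and A. Moradifam, "Electrical networks with prescribed current and applications to random walks on graphs," arXiv:1703.02252, 2017.

[12] J. V. Pereira and L. Pirio, *An Invitation to Web Geometry*, Springer, 2015.

[13] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*, Stanford Univ. Press, 1960.

[14] A. Járai, *Regularity Properties of Functional Equations in Several Variables*, Springer, 2005.

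[15] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[16] D. W. Barnette and B. Grünbaum, "On Steinitz's theorem concerning convex 3-polytopes and on some properties of planar graphs," in *The Many Facets of Graph Theory*, Springer, 1969.

[17] W. T. Tutte, "How to draw a graph," *Proc. London Math. Soc.*, vol. 13, 1963.

[18] W. Whiteley, "Some matroids from discrete applied geometry," *Contemp. Math.*, vol. 197, 1996.

[19] J. Oxley, *Matroid Theory*, 2nd ed., Oxford Univ. Press, 2011.

[20] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.

[21] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Engrg. Math.*, vol. 4, 1970.

[22] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[23] S. J. Gortler, A. D. Healy and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

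[24] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.
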